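# Generalized Hebbian learning in continuous time with ergodic inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous-time Adams learning rule at a constant learning rate, without averaging the input. The error matrix $T$ is any real symmetric matrix, and the input is any stationary ergodic signal with a finite correlation matrix $\bar C$. The largest eigenvalue of $T\bar C$ is assumed positive and simple. For all small rates outside a thin set, almost every initial weight is attracted to a stationary weight process, unique up to sign. This process tends in probability to the principal equilibria of the averaged rule as the rate tends to zero outside that set. Exceptional rates can accumulate at zero if and only if the second eigenvalue is positive, and our bound on their measure is then best possible.

## 1. Introduction

A Hebbian synapse changes in proportion to the product of the activities on its two sides. Oja [15] added a forgetting term, with which a single neuron extracts the principal component of its input. In the model of Adams and his collaborators (cf. [1,18]), part of each update reaches the wrong synapses. This leakage is described by an error matrix $T$.

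Adams asked whether a stable weight vector emerges from this rule. Botelho and Jamison [6] answered the question after replacing the products of the inputs by their expected values, the entries of the correlation matrix $\bar C$. For positive nonsingular $T$, they proved that the attracting equilibria are the normalized eigenvectors $\pm\omega_*$ for the largest eigenvalue of $T\bar C$, provided it is simple [6, Proposition 4.2]. Explicit solutions and basins of attraction for averaged equations of this kind are found in [7,17,18,20].

A neuron, however, receives the signal itself and not its average. The convergence theorems we know for random inputs rely on independence (Oja and Karhunen [16], Chou and Wang [8]) or on a Markov structure (Kumar and Sarkar [12]). They concern discrete time and $T=I$. The related fast-switching limit of Lyapunov exponents has been studied for Markov inputs, see [4]. For a general ergodic input, averaging describes the weights only over times of order $1/\gamma$, where $\gamma$ is the learning rate. It does not prevent rare episodes from repeatedly placing the weight near a saddle.

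In this paper we answer Adams' question for the unaveraged rule in continuous time, over an infinite time horizon. We allow every symmetric $T$, possibly singular or indefinite, and every stationary ergodic signal with finite second moments. The only other assumption is that the two largest eigenvalues of $T\bar C$ satisfy $\lambda_1>\max(\lambda_2,0)$.

Our main result, Theorem 4.1, states that a stable weight emerges, and concentrates at $\pm\omega_*$ as $\gamma\to0$, provided $\gamma$ avoids an exceptional set. If this set fills the fraction $m_j$ of the interval $(2^{-j-1},2^{-j}]$, then

$$\sum_j\frac1{\log(e/m_j)}<\infty .$$

When $\lambda_2\leqslant0$, no sufficiently small rate is exceptional. When $\lambda_2>0$, Theorem 4.2 shows that the condition is sharp: for every such sequence, some bounded signal with the given $\bar C$ makes learning fail on at least these fractions, for all large $j$.

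We treat the learning rate as a complex variable. The use of complex parameters to study Lyapunov exponents goes back to Herman [10] and Kotani [11]. The closest inequality we know is the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [19], applied to Lyapunov exponents in [14]. It concerns Hermitian generators and averages over complex parameters, whereas we need real rates and indefinite $T$. The series above is modelled on the criterion for minimal thinness [13]. Our examples use the Mañé–Bochi idea of sending an expanded direction onto a contracted one (cf. [2,5]).

In Section 2, we fix notation and relate the rule to a linear equation. In Section 3, we prove the basic inequality and apply it to positive $T$. Section 4 treats general $T$ (4.1), stability (4.2), and sharpness (4.3). Section 5 summarizes the results.

## 2. Background and notation

The neuron receives a signal $\xi(t)\in R^n$, $n\geqslant2$, and produces the output $V=\omega\cdot\xi$. Its weights obey $\omega'=\gamma V(T\xi-V\omega)$, with $\gamma>0$. In [6], $T$ is tridiagonal, with $1-E$ on the diagonal and $E/2$ beside it. Here $T$ is any real symmetric matrix. With $C(t)=\xi(t)\xi(t)^{\mathrm t}$, the rule reads

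$$\frac{d\omega}{dt}=\gamma\bigl(TC(t)\omega-(\omega\cdot C(t)\omega)\,\omega\bigr).\tag{1}$$

As in [6], a symmetric matrix is called positive if its eigenvalues are nonnegative. We write $\mathbb E$ for expectation, $a_+=\max(a,0)$, and $T^\dagger$ for the Moore–Penrose inverse.

**Definition 2.1.** An *input* is a process $C(t)=C(0)\circ\theta_t$, $t\in R$. Here $\theta_t$ is a measurable, measure-preserving, ergodic flow on a probability space, and $C(0)$ is a random positive matrix with $\mathbb E\|C(0)\|<\infty$. We set $\bar C=\mathbb EC(0)$.

This includes every stationary ergodic signal with finite second moments. In particular, it includes such sequences of patterns, each shown for a fixed time, with a uniformly distributed time origin. The constant input $C(t)=\bar C$ gives the equation of [6].

The matrix $A=T\bar C$ has the same eigenvalues $\lambda_1\geqslant\dots\geqslant\lambda_n$ as the symmetric matrix $\Lambda=\bar C^{1/2}T\bar C^{1/2}$. Throughout the paper we assume

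$$\lambda_1>\max(\lambda_2,0).\tag{2}$$

We define $\omega_*$, up to sign, by $A\omega_*=\lambda_1\omega_*$ and $\omega_*\cdot\bar C\omega_*=\lambda_1$. Let $p$ and $q$ be the numbers of positive and negative eigenvalues of $A$, and put

$$\beta=\lambda_2+\dots+\lambda_p\qquad(\beta=0\text{ if }p=1).$$

**Definition 2.2.** Let $I_j=(2^{-j-1},2^{-j}]$, $j\geqslant0$. For a Borel set $\mathcal B\subset(0,1]$, put $m_j(\mathcal B)=|\mathcal B\cap I_j|/|I_j|$. We call $\mathcal B$ *thin* if

$$\sum_{j\geqslant0}\frac1{\log(e/m_j(\mathcal B))}<\infty,$$

where the terms with $m_j(\mathcal B)=0$ are zero.

Since $m\log(e/m)\leqslant1$, a thin set satisfies $\int_{\mathcal B}d\gamma/\gamma<\infty$.

Let $\Phi_t$ solve $\Phi_t'=\gamma TC(t)\Phi_t$, $\Phi_0=I$. The next proposition states what we need from the subadditive and multiplicative ergodic theorems, see [3, Chapter 3].

**Proposition 2.1.** *For each $\gamma>0$ there are constants $L_1\geqslant\dots\geqslant L_n$ with the following properties.*

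(1) *As $t\to\infty$, almost surely and in mean,*

$$t^{-1}\log\|{\wedge^k}\Phi_t\|\to L_1+\dots+L_k=\inf_{s>0}s^{-1}\mathbb E\log\|{\wedge^k}\Phi_s\|.$$

(2) *Almost surely, $t^{-1}\log|\Phi_tv|\to L_1$ for all $v$ outside a proper random subspace $F$.*

(3) *If $L_1>L_2$, then $F$ is a hyperplane on which the growth rate is at most $L_2$. There is also a random unit vector $u\notin F$ such that $\Phi_tu$ is parallel to $u\circ\theta_t$ and $t^{-1}\log|\Phi_tu|\to L_1$ as $t\to\pm\infty$.*

We put $\sigma(\gamma)=L_1/\gamma$. By statement (1), this function is upper semicontinuous.

**Lemma 2.1.** *Let $J=\operatorname{diag}(I_p,-I_q)$. There is an input $H(t)$ of size $p+q$, with $\mathbb EH(0)=\operatorname{diag}(|\lambda_i|:\lambda_i\neq0)$, such that the solution of*

$$\Psi_t'(z)=zJH(t)\Psi_t(z),\qquad\Psi_0(z)=I,$$

*has the following properties for $t\geqslant0$.*

(1) *$\|\Psi_t(\gamma)\|\leqslant c\|\Phi_t\|$, where $c$ depends only on $T$ and $\bar C$.*

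(2) *If $\operatorname{Re}z\geqslant0$, then $\Psi_t^*J\Psi_t\geqslant J$, and all singular values of the upper left $p\times p$ block $X_t(z)$ of $\Psi_t(z)$ are at least $1$.*

*In particular, $L_1\geqslant0$.*

**Proof.** Almost surely $C(0)$ vanishes on $\operatorname{Ker}\bar C$. Hence $C(t)=\bar C^{1/2}D(t)\bar C^{1/2}$, where $D$ is an input whose mean is the orthogonal projection onto $\operatorname{Im}\bar C$. The vector $y=\bar C^{1/2}\Phi_tv$ satisfies

$$y'=\gamma\Lambda D(t)y.\tag{3}$$

The subspace $\operatorname{Im}\Lambda\subset\operatorname{Im}\bar C$ is invariant under (3). On it we use an orthonormal eigenbasis of $\Lambda$ and set $y=|\Lambda|^{1/2}x$. Then $x'=\gamma JHx$, with $H=|\Lambda|^{1/2}D|\Lambda|^{1/2}$. Every initial value $x$ arises from some $v$, which proves (1).

Next, $(\Psi_t^*J\Psi_t)'=2(\operatorname{Re}z)\Psi_t^*H\Psi_t\geqslant0$. The upper left block of the resulting inequality gives $X_t^*X_t\geqslant I$. □

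The next proposition identifies $\sigma(\gamma)$ as the long-run mean of $V^2$. The averaged theory predicts the value $\lambda_1$. Formula (4) is the time-dependent form of the known explicit solution (cf. [7,20]).

**Proposition 2.2.** *Let $v(t)=\Phi_t\omega_0$. The solution of Eq. (1) starting at $\omega_0$ is*

$$\omega(t)=\frac{v(t)}{N(t)},\qquad N(t)=\Bigl(1+2\gamma\int_0^tv\cdot Cv\,ds\Bigr)^{1/2},\qquad t\geqslant0.\tag{4}$$

*Almost surely, for every $\omega_0\notin F$,*

$$\frac1t\int_0^t\omega\cdot C\omega\,ds=\frac{\log N(t)}{\gamma t}\to\sigma(\gamma).$$

**Proof.** Differentiation gives $(\log N)'=\gamma\,\omega\cdot C\omega$ and verifies (4). Since $L_1\geqslant0$ and $\int_0^t\|C\|=O(t)$, we have $1\leqslant N(t)\leqslant e^{(L_1+o(1))t}$. The Cauchy–Schwarz inequality gives

$$|v(t)-v(0)|\leqslant\gamma\|T\|\Bigl(\int_0^t\|C\|\Bigr)^{1/2}\Bigl(\int_0^tv\cdot Cv\Bigr)^{1/2}.\tag{5}$$

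The right side is $O(\sqrt t\,)N(t)$. This gives the matching lower bound when $L_1>0$. □

We also need the classical averaging principle, in the following form.

**Lemma 2.2.** *Fix $a>0$. As $\gamma\to0$, we have $\Phi_{a/\gamma}\to e^{aA}$ almost surely, and*

$$\Delta_{a,\gamma}=\sup_{|v|=1}\bigl|\log|\Phi_{a/\gamma}v|-\log|e^{aA}v|\bigr|$$

*tends to $0$ in mean. Moreover,*

$$\limsup_{\gamma\to0}\sigma(\gamma)\leqslant\lambda_1,\qquad\limsup_{\gamma\to0}\frac{L_1+L_2}{\gamma}\leqslant\lambda_1+\lambda_2.\tag{6}$$

**Proof.** Put $A_\gamma(s)=TC(s/\gamma)$, $U(s)=\Phi_{s/\gamma}$ and $P(s)=\int_0^s(A_\gamma-A)$. By the ergodic theorem, almost surely $P\to0$ uniformly on $[0,a]$ and $\int_0^a\|A_\gamma\|$ stays bounded. Hence $U$ stays bounded. We have

$$\bigl((I-P)U\bigr)'=A(I-P)U+(AP-PA_\gamma)U,$$

and the last term tends to $0$ in $L^1[0,a]$. Therefore $U(a)\to e^{aA}$.

The quantities $\log|U(a)v|$, for $|v|=1$, and $\log\|{\wedge^2}U(a)\|$ are bounded in modulus by $2\int_0^a\|A_\gamma\|$. These bounds converge in mean, so we may pass to the limit in expectations. This proves the claim on $\Delta_{a,\gamma}$. With Proposition 2.1(1), it also gives, for $k=1,2$,

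$$\limsup_{\gamma\to0}\,(L_1+\dots+L_k)/\gamma\leqslant a^{-1}\log\|{\wedge^k}e^{aA}\|.$$

Letting $a\to\infty$ proves (6). □

## 3. A particular case: $T$ is positive

Averaging bounds $\sigma$ only from above. We now obtain a lower bound. The preparatory results, up to Proposition 3.1, hold for every symmetric $T$. For $x>0$ we set

$$\kappa(x)=\frac1{2x}\log\Bigl|\frac{1+x}{1-x}\Bigr|,\qquad\psi(x)=(\kappa(x)-1)_+ ,$$

with the value $+\infty$ at $x=1$.

**Lemma 3.1.** *Let $f$ be holomorphic near $0$ and on the half-plane $\operatorname{Re}z>0$. Suppose that $|f|\leqslant1$ on the half-plane, $f(0)=1$, and $f'(0)=-b$ is real. Then there are at most countably many numbers $b_k,r_k>0$, with $\sum b_k\leqslant b$, such that*

$$-\frac{\log|f(\gamma)|}\gamma\leqslant b+\sum_kb_k\,\psi(\gamma/r_k)\qquad\text{for all }\gamma>0.$$

**Proof.** Let $w_k=r_ke^{i\phi_k}$ be the zeros of $f$ in the half-plane, counted with multiplicity. By the Riesz factorization theorem [9, Chapter II],

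$$-\log|f(z)|=U(z)+\sum_k\log\Bigl|\frac{z+\bar w_k}{z-w_k}\Bigr|,$$

where $U$ is harmonic and nonnegative. Harnack's inequality shows that $U(\gamma)/\gamma$ is nonincreasing. Let $b_*$ be its limit at $0$, and put $b_k=2\cos\phi_k/r_k$. With $x=\gamma/r_k$, the $k$th term at $z=\gamma$ equals

$$\operatorname{artanh}\frac{2x\cos\phi_k}{1+x^2}.$$

It is nonnegative and asymptotic to $b_k\gamma$ as $\gamma\to0$. Fatou's lemma therefore gives $b_*+\sum b_k\leqslant b$. By convexity of $\operatorname{artanh}$ on $[0,1)$, the same term is at most

$$\cos\phi_k\operatorname{artanh}\frac{2x}{1+x^2}=\gamma b_k\kappa(x)\leqslant\gamma b_k(1+\psi(x)).$$

We sum over $k$ and use $U(\gamma)\leqslant b_*\gamma$. □

For a Borel set $\mathcal B\subset(0,1]$, let $\mu_{\mathcal B}$ be the measure that spreads the mass $1/\log(e/m_j(\mathcal B))$ uniformly over $\mathcal B\cap I_j$, for each $j$. Thus $\mathcal B$ is thin exactly when $\mu_{\mathcal B}$ is finite.

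**Lemma 3.2.** *For every $r>0$ and every Borel set $\mathcal B\subset(0,1]$,*

$$\int_0^\infty\psi(\gamma/r)\,\frac{d\gamma}\gamma<\frac12,\qquad\int\psi(\gamma/r)\,d\mu_{\mathcal B}(\gamma)\leqslant13.$$

**Proof.** The function $\kappa$ increases from $1$ to $\infty$ on $(0,1)$ and decreases on $(1,\infty)$. It returns to $1$ at $x_0=1.199\ldots$. A primitive of $(\kappa-1)/x$ is $-\kappa-\frac12\log|1-x^2|$, which is continuous at $1$. Hence the first integral equals $-\frac12\log(x_0^2-1)=0.41\ldots$.

For the second integral, write $m_j=m_j(\mathcal B)$ and $I_j/r=(a,2a]$. The intervals with $a\geqslant2$ contribute nothing. Since $\psi(x)\leqslant x^2$ for $x\leqslant1/2$, those with $a\leqslant1/4$ contribute at most $1/3$ in total.

At most three intervals remain. On them $\psi(x)\leqslant\log(3/|1-x|)$. The mean of this bound over a set of measure $am_j$ is largest when the set is an interval centered at $1$. It is therefore at most

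$$1+\log\frac6{am_j}\leqslant1+\log\frac{24}{m_j}\leqslant4.2\log\frac e{m_j}.$$

Each of the three intervals thus contributes at most $4.2$. □

With $X_t$ as in Lemma 2.1, we define

$$h(\gamma)=\liminf_{t\to\infty}\frac1{\gamma t}\,\mathbb E\log|\det X_t(\gamma)|.$$

**Proposition 3.1.** *Let $\mu$ be a $\sigma$-finite Borel measure on $(0,\infty)$ such that $\int\psi(\gamma/r)\,d\mu(\gamma)\leqslant K$ for all $r>0$. Then*

$$\int\bigl(h(\gamma)-\beta-\sigma(\gamma)\bigr)_+\,d\mu(\gamma)\leqslant K\beta.$$

**Proof.** Fix $t>0$ and a realization of the input, and set

$$f(z)=\frac{(X_t(z))_{11}}{\det X_t(z)}.$$

The numerator and the denominator are entire. For $\operatorname{Re}z\geqslant0$, all singular values of $X_t$ are at least $1$. Hence the denominator does not vanish there, and $|(X_t)_{11}|\leqslant\|X_t\|\leqslant|\det X_t|$. Expanding $\Psi_t$ at $z=0$ gives $f(0)=1$ and

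$$b=-f'(0)=\int_0^t(H_{22}+\dots+H_{pp})\,ds,\qquad\mathbb Eb=\beta t.$$

We apply Lemma 3.1 and use $|(X_t(\gamma))_{11}|\leqslant c\|\Phi_t\|$. This yields

$$\int\Bigl(\frac{\log|\det X_t(\gamma)|-\log(c\|\Phi_t\|)}\gamma-b\Bigr)_+d\mu(\gamma)\leqslant Kb.$$

We divide by $t$ and take expectations. By Tonelli's theorem and Jensen's inequality, the bound remains valid with the expectation inside the positive part. Fatou's lemma, as $t\to\infty$, and Proposition 2.1(1) complete the proof. □

**Theorem 3.1.** *If $T$ is positive, then every input satisfying (2) obeys*

$$\int_0^\infty\bigl(\lambda_1-\sigma(\gamma)\bigr)_+\frac{d\gamma}\gamma\leqslant\frac{\lambda_2+\dots+\lambda_n}2.$$

**Proof.** Here $q=0$, so $X_t=\Psi_t$. Liouville's formula gives $h(\gamma)=\lambda_1+\beta$ for all $\gamma$. We apply Proposition 3.1 and Lemma 3.2 with $d\mu=d\gamma/\gamma$. □

**Remark 3.1.** This bound covers all learning rates and does not depend on the temporal correlations of the input. If $\log\gamma$ is chosen uniformly in any interval of length $l$, the expected shortfall of $\sigma(\gamma)$ below $\lambda_1$ is at most $(\lambda_2+\dots+\lambda_n)/(2l)$.

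## 4. General case

We first extend the lower bound, for small rates, to every symmetric $T$. We then deduce the stability theorem and show that its exceptional set cannot be reduced.

### 4.1. $T$ need not be positive

**Lemma 4.1.** $\liminf_{\gamma\to0}h(\gamma)\geqslant\lambda_1+\beta$.

**Proof.** If $q=0$, Liouville's formula gives equality for all $\gamma$. Otherwise, let $Z$ be a real $q\times p$ matrix with $\|Z\|<1$, and write

$$\Psi_t(\gamma)\begin{bmatrix}I\\Z\end{bmatrix}=\begin{bmatrix}X\\Y\end{bmatrix}.$$

Lemma 2.1(2) gives $X^{\mathrm t}X-Y^{\mathrm t}Y\geqslant I-Z^{\mathrm t}Z$, and the right side is positive definite. Thus $X$ is invertible and $\|YX^{-1}\|<1$.

Put $d_t(Z)=\log|\det X|$. Its derivative is $\gamma\operatorname{tr}(H_{++}+H_{+-}YX^{-1})$, where $H_{++}$ and $H_{+-}$ are the upper blocks of $H$. Hence

$$|d_t(Z)|\leqslant2p\gamma\int_0^t\|H\|.\tag{7}$$

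Let $d_t=\inf_{\|Z\|<1}d_t(Z)$. Restarting at time $t$ from $YX^{-1}$ shows that $d_{t+s}\geqslant d_t+d_s\circ\theta_t$. We cut $[0,t]$ into intervals of length $1/\gamma$ and bound the remainder by (7). Since $\log|\det X_t(\gamma)|=d_t(0)$, we obtain $h(\gamma)\geqslant\mathbb Ed_{1/\gamma}$.

By Lemma 2.2, applied to $J$ and $H$, the matrix $\Psi_{1/\gamma}(\gamma)$ tends almost surely to $\operatorname{diag}(e^{\lambda_i}:\lambda_i\neq0)$. The upper right block of this limit is zero. Hence $d_{1/\gamma}(Z)\to\lambda_1+\beta$ uniformly in $Z$. By (7), $d_{1/\gamma}$ also converges in mean. □

**Proposition 4.1.** *There is a thin set $\mathcal N$ such that $\sigma(\gamma)\to\lambda_1$ as $\gamma\to0$ outside $\mathcal N$. If $\lambda_2\leqslant0$, this set may be taken empty.*

**Proof.** The upper bound is in (6). If $\lambda_2\leqslant0$, then $p=1$ and $\beta=0$. Lemma 2.1(1) then gives $\sigma\geqslant h$, and Lemma 4.1 applies.

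In general, let $\mathcal B_k=\{\gamma\in(0,1]:\sigma(\gamma)<\lambda_1-1/k\}$. By Lemma 4.1, $h-\beta-\sigma\geqslant1/(2k)$ at all sufficiently small points of $\mathcal B_k$. Proposition 3.1 and Lemma 3.2 show that $\mu_{\mathcal B_k}$ is finite.

Choose $j_1<j_2<\cdots$ such that $\mu_{\mathcal B_k}((0,2^{-j_k}])\leqslant2^{-k}$. Let $\mathcal N$ be the union of the sets $\mathcal B_k\cap I_j$ with $j_k\leqslant j<j_{k+1}$. This set is thin and has the required property. □

### 4.2. Stability study

We can now prove the main result.

**Theorem 4.1.** *Let $T$ be a real symmetric matrix and $C(t)$ an input with $\lambda_1>\max(\lambda_2,0)$. There is a thin set $\mathcal N$ such that, for every $\gamma\in(0,1]\setminus\mathcal N$, Eq. (1) has a random solution $W_\gamma(t)$, $t\in R$, with the following properties.*

(1) *The pair $\pm W_\gamma$ is stationary: $W_\gamma(t)=\pm W_\gamma(0)\circ\theta_t$.*

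(2) *The number $r_\gamma=L_1-(L_2)_+$ is positive. Almost surely, every solution starting outside the hyperplane $F$ satisfies*

$$\limsup_{t\to\infty}\frac1t\log|\omega(t)\mp W_\gamma(t)|\leqslant-r_\gamma,$$

*with the sign determined by the side of $F$ on which it starts.*

(3) *As $\gamma\to0$ outside $\mathcal N$, the distance from $W_\gamma(0)$ to $\{\omega_*,-\omega_*\}$ tends to $0$ in probability, and*

$$\sigma(\gamma)\to\lambda_1,\qquad\liminf r_\gamma/\gamma\geqslant\lambda_1-(\lambda_2)_+ .$$

*If $\lambda_2\leqslant0$, one may take $\mathcal N=[\gamma_0,1]$ for some $\gamma_0>0$.*

**Proof.** Take $\mathcal N$ from Proposition 4.1. Together with (6), that proposition gives the two displayed relations in (3). After adding an interval $[\gamma_0,1]$ to $\mathcal N$, we have $r_\gamma>0$ for all $\gamma\in(0,1]\setminus\mathcal N$.

(1) Let $u$ be as in Proposition 2.1(3), and put

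$$v(t)=\Phi_tu,\qquad y(t)=\gamma\int_{-\infty}^tCv\,ds,\qquad M(t)=\Bigl(2\gamma\int_{-\infty}^tv\cdot Cv\,ds\Bigr)^{1/2}.$$

The integrals converge, because $v$ decays exponentially at $-\infty$ and $\int_{-s}^0\|C\|=O(s)$. Also $M(t)>0$, since otherwise $v$ would be constant on $(-\infty,t]$. Differentiation shows that $W_\gamma=v/M$ solves Eq. (1).

We have $v=Ty$ and $(y\cdot Ty)'=2\gamma\,v\cdot Cv$. Therefore $M^2=y\cdot Ty=v\cdot T^\dagger v$, and

$$W_\gamma(t)=\frac{v(t)}{\sqrt{v(t)\cdot T^\dagger v(t)}}.\tag{8}$$

Up to sign, this vector depends only on the line spanned by $v(t)$, which is the line of $u\circ\theta_t$.

(2) Write $\omega_0=\alpha u+w$, with $w\in F$. Since Eq. (1) is odd, we may assume $\alpha>0$. Let $N$ be the function in (4) for this initial value. Minkowski's inequality gives

$$|N(t)-\alpha M(t)|\leqslant1+\alpha M(0)+\Bigl(2\gamma\int_0^t\Phi_sw\cdot C\Phi_sw\,ds\Bigr)^{1/2}\leqslant e^{((L_2)_++o(1))t}.$$

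Inequality (5), applied to $\Phi_tu$, gives $|W_\gamma(t)|=O(\sqrt t\,)$. By Proposition 2.2, $N(t)=e^{(L_1+o(1))t}$. The claim now follows from

$$\omega(t)-W_\gamma(t)=\frac{\Phi_tw+(\alpha M(t)-N(t))\,W_\gamma(t)}{N(t)}.$$

(3) Let $\gamma\to0$ outside $\mathcal N$, along a sequence on which the laws of the line spanned by $u$ converge to a measure $\nu$ on projective space. The lines of $\Phi_{a/\gamma}u$ and $u$ have the same law. By Lemma 2.2, $\nu$ is therefore invariant under $e^{aA}$ for every $a>0$.

The ergodic theorem for the measure-preserving map $\theta_{a/\gamma}$ gives $\mathbb E\log|\Phi_{a/\gamma}u|=a\sigma(\gamma)$. Since $\mathbb E\Delta_{a,\gamma}\to0$ and $\sigma(\gamma)\to\lambda_1$, we obtain

$$\int\frac1a\log\frac{|e^{aA}x|}{|x|}\,d\nu(x)=\lambda_1.$$

Let $F_*$ be the $A$-invariant hyperplane complementary to $\omega_*$. The integrand is bounded in modulus by $\|A\|$. As $a\to\infty$, its limit is $\lambda_1$ off $F_*$ and at most $\lambda_2$ on $F_*$. Hence $\nu$ gives no mass to the lines in $F_*$.

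Every other line tends to the line of $\omega_*$ under $e^{aA}$. By invariance, $\nu$ is the point mass at that line. By compactness, the line of $u$ converges to it in probability.

Finally, $\omega_*=T\bar C\omega_*/\lambda_1$ implies $\omega_*\cdot T^\dagger\omega_*=1$. Thus (8) gives the convergence of $\pm W_\gamma(0)$. □

**Remark 4.1.** For a constant input, $W_\gamma=\pm\omega_*$ and $F=F_*$. We then recover the attracting equilibria of [6, Proposition 4.2], with half-spaces as basins.

The next proposition shows that a shortfall in $\sigma$ is a failure of the weights themselves.

**Proposition 4.2.** *Fix an input satisfying (2), and let $\varepsilon>0$. There is $\delta>0$ such that the following holds for every sufficiently small $\gamma$ with $\sigma(\gamma)\leqslant\lambda_1-\varepsilon$. Almost surely, every solution of Eq. (1) is at distance at least $\delta$ from $\{\omega_*,-\omega_*\}$ on a set of times of lower density at least $\delta$.*

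**Proof.** The claim is clear for the zero solution. Let $\varphi(x)=\log(|e^Ax|/|x|)$. For a nonzero solution, with $v$ as in (4),

$$\varphi(\omega(s))\leqslant\log|v(s+1/\gamma)|-\log|v(s)|+\Delta_{1,\gamma}\circ\theta_s.$$

Integrating in $s$, we find for small $\gamma$ that

$$\limsup_{t\to\infty}\frac1t\int_0^t\varphi(\omega(s))\,ds\leqslant\sigma(\gamma)+\mathbb E\Delta_{1,\gamma}\leqslant\lambda_1-\varepsilon/2.$$

Now $|\varphi|\leqslant\|A\|$, and $\varphi\geqslant\lambda_1-\varepsilon/4$ in a neighborhood of $\pm\omega_*$. The times spent outside this neighborhood thus have lower density at least $\varepsilon/(8\|A\|)$. □

### 4.3. The exceptional rates

Throughout this subsection $T$ and $\bar C$ are given, with $\lambda_1>\lambda_2>0$. We put

$$g=\frac{\lambda_1-\lambda_2}2,\qquad K=\frac{(n+1)\lambda_1}2,\qquad b_0=\frac{2\sqrt3\,\pi(n+1)}{\lambda_2}.$$

Let $e_1,\dots,e_n$ be an orthonormal basis with $\Lambda e_i=\lambda_ie_i$. We use signals $\xi=\bar C^{1/2}\zeta$, where $\mathbb E\zeta\zeta^{\mathrm t}=I$ and $|\zeta|^2\leqslant n+1$. At each time, $\zeta$ will lie either in the plane of $e_1,e_2$ or on one of the other coordinate axes.

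With $D=\zeta\zeta^{\mathrm t}$, system (3) then decouples. The coordinate $y_i$, $i\geqslant3$, has exponent $\gamma\lambda_i$. After rescaling, the first two coordinates satisfy $x'=\gamma\eta\eta^{\mathrm t}x$, where $\eta=(\sqrt{\lambda_1}\zeta_1,\sqrt{\lambda_2}\zeta_2)$. Let $G_U(\gamma)$ be the propagator, over a time interval $U$, of the traceless system

$$x'=\gamma\bigl(\eta\eta^{\mathrm t}-\tfrac12|\eta|^2I\bigr)x.$$

It has determinant $1$, and its generator has norm at most $\gamma K$. Let $\ell(\gamma)\geqslant0$ be its largest exponent. Since $(\Phi_tv)'=\gamma T\bar C^{1/2}Dy$, the largest exponents of $\Phi_t$ and of (3) agree. Thus

$$\sigma(\gamma)=\lambda_1-g+\ell(\gamma)/\gamma.\tag{9}$$

A *burst* for the rate $\gamma$, with amplitude $\rho\in[0,\sqrt{\lambda_2}\,]$, is a piece of signal of duration $b_0/\gamma$. It has $n+1$ parts of equal length $\tau$. In the first part, with time measured from its start,

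$$\eta(t)=\rho\bigl(\cos(2\pi t/\tau),\sin(2\pi t/\tau)\bigr),\qquad\zeta_3=\dots=\zeta_n=0.$$

In part $i+1$ we take $\zeta=c_ie_i$, where $c_i^2=n+1-\rho^2/(2\lambda_i)$ for $i=1,2$, and $c_i^2=n+1$ otherwise. The time average of $\zeta\zeta^{\mathrm t}$ over a burst is $I$, for every $\rho$.

**Lemma 4.2.** *Let $B(\rho)$ be the propagator $G$ across a burst for the rate $\gamma$, evaluated at that rate. For all real $2\times2$ matrices $G_1,G_2$ of determinant $1$,*

$$\min_\rho\log\|G_2B(\rho)G_1\|\leqslant\bigl|\log\|G_1\|-\log\|G_2\|\bigr|+Kb_0+\log3.$$

**Proof.** Passing to the frame that rotates with $\eta$, we find that the first part has propagator

$$\exp\begin{bmatrix}a&2\pi\\-2\pi&-a\end{bmatrix},\qquad a=\gamma\rho^2\tau/2\in[0,\sqrt3\,\pi].$$

The matrix in the exponent has eigenvalues $\pm i\sqrt{4\pi^2-a^2}$. So this propagator is $I$ for $\rho=0$ and $-I$ for $\rho=\sqrt{\lambda_2}$. The other parts together give a diagonal matrix independent of $\rho$, because $\lambda_1c_1^2-\lambda_2c_2^2$ is independent of $\rho$. Hence $B(\sqrt{\lambda_2})=-B(0)$.

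The singular value decomposition gives $G_i=\|G_i\|u_iv_i^{\mathrm t}+R_i$, with unit vectors $u_i,v_i$ and $\|R_i\|=1/\|G_i\|\leqslant1$. By continuity, $v_2\cdot B(\rho)u_1=0$ for some $\rho$. For this amplitude the leading term of the product vanishes, and

$$\|G_2B(\rho)G_1\|\leqslant e^{Kb_0}\Bigl(\frac{\|G_1\|}{\|G_2\|}+\frac{\|G_2\|}{\|G_1\|}+1\Bigr).\qquad\square$$

We insert bursts into a periodic signal, one level at a time. The data are rates $\gamma_j$ and periods $p_j$, for $j\geqslant j_0$. We require that the numbers $1$ and $1/p_j$, $j\geqslant j_0$, be rationally independent, and that

$$s_0=\sum_{j\geqslant j_0}\frac{b_0}{\gamma_jp_j}<\infty.$$

The probability space is the product of circles of lengths $1,p_{j_0},p_{j_0+1},\dots$, with Haar measure. The translation flow on it is ergodic.

The first circle gives the phase of the *background* $\zeta^{(j_0-1)}$. This signal has period $1$ and takes the values $\sqrt n\,e_1,\dots,\sqrt n\,e_n$ in turn, for equal times. The circle of length $p_j$ divides the time axis into cells of length $p_j$. In each cell we mark an initial segment of a fixed length greater than $b_0/\gamma_j$, called a *window* of level $j$.

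To obtain $\zeta^{(j)}$, we overwrite $\zeta^{(j-1)}$ at the center of each such window by a burst for the rate $\gamma_j$. Its amplitude is the least minimizer in Lemma 4.2. Here $G_1$ and $G_2$ are the propagators of $\zeta^{(j-1)}$, at rate $\gamma_j$, over the parts of the window before and after the burst. This choice is measurable and commutes with translations, so $\zeta^{(j)}$ is stationary.

Each step preserves $\mathbb E\zeta\zeta^{\mathrm t}=I$. Indeed, the positions of the new bursts are independent of $\zeta^{(j-1)}$, and every burst has time average $I$. Since $s_0<\infty$, the Borel–Cantelli lemma shows that $\zeta^{(j)}(0)$ is almost surely eventually constant. The limit $\zeta$ is a stationary ergodic signal of the required form.

**Theorem 4.2.** *Let $T$ be symmetric and $\bar C$ positive, with $\lambda_1>\lambda_2>0$. Let $m_j\in(0,1]$ satisfy $\sum_j1/\log(e/m_j)<\infty$. There is a bounded stationary ergodic signal with correlation matrix $\bar C$ such that, for all large $j$,*

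$$\sigma(\gamma)\leqslant\lambda_1-\frac{\lambda_1-\lambda_2}{300}$$

*on a subinterval of $I_j$ of length $m_j|I_j|$. For this signal, every set $\mathcal N$ as in Theorem 4.1 has $m_j(\mathcal N)\geqslant m_j$ for all large $j$.*

**Proof.** Put

$$\delta_j=\sum_{i\geqslant0}\frac{2^{-|i-j|/2}}{\log(e/m_i)}.$$

This sequence is summable, $\delta_j\geqslant1/\log(e/m_j)$, and $\delta_i/\delta_j\leqslant2^{|i-j|/2}$. We use the construction above with

$$\gamma_j=2^{-j},\qquad\frac{2^j}{K\delta_j}\leqslant p_j\leqslant\frac{2^{j+1}}{K\delta_j},$$

and with windows of length $p_j/20$. We take $j_0$ so large that all bursts have length at least $1$ and $2Ks_0\leqslant g/400$. Then $s_0\leqslant1/800$, so the bursts fit in their windows.

Let $S$ be the union of all the burst intervals. Almost surely it has density at most $s_0$. On an interval $U$ disjoint from $S$, the signal is the background, and $\log\|G_U(\gamma)\|\leqslant\gamma(g|U|+K)$. For a general bounded interval $U$, the set $U\setminus S$ has at most $1+|U\cap S|$ components. Hence

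$$\log\|G_U(\gamma)\|\leqslant\gamma\bigl(g|U|+2K|U\cap S|+K\bigr).\tag{10}$$

This holds for $\zeta$ and for every $\zeta^{(j)}$.

Call a window of level $j$ *intact* if it meets no burst of a higher level. Translation by $p_j$ is ergodic on the product of the higher circles. Also $p_j/p_i\leqslant2\cdot2^{-(i-j)/2}$ for $i>j$. So the proportion of windows that are not intact is almost surely at most

$$\sum_{i>j}\frac{p_j/20+b_0/\gamma_i}{p_i}\leqslant\frac14+s_0<\frac12.$$

Let $U$ be an intact window of level $j$, so that $\zeta=\zeta^{(j)}$ on $U$. The numbers $\log\|G_1\|$ and $\log\|G_2\|$ are nonnegative, and each comes from an interval of length at most $|U|/2$. Lemma 4.2 and (10) give

$$\log\|G_U(\gamma_j)\|\leqslant\gamma_j\bigl(g|U|/2+2K|U\cap S|\bigr)+O(1),\tag{11}$$

with a constant independent of $j$ and $U$.

Now let $(1-m_j/2)\gamma_j<\gamma\leqslant\gamma_j$. This is a subinterval of $I_j$ of length $m_j|I_j|$. We have $2K\gamma_j|U|\leqslant1/\delta_j\leqslant\log(e/m_j)$. Variation of constants then gives

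$$\|G_U(\gamma)-G_U(\gamma_j)\|\leqslant(\gamma_j-\gamma)K|U|e^{K\gamma_j|U|}\leqslant m_je^{2K\gamma_j|U|}\leqslant e.$$

Since $\|G_U(\gamma_j)\|\geqslant1$, the bound (11) also holds for $G_U(\gamma)$, with a larger constant.

We split the time axis into the intact windows of level $j$ and the gaps between them. These windows occupy at least $1/40$ of the time, and there are asymptotically at most $2/p_j$ pieces per unit time. Using (11) on the windows and (10) on the gaps, we obtain

$$\frac{\ell(\gamma)}{\gamma_j}\leqslant g-\frac g{80}+2Ks_0+O\Bigl(\frac1{\gamma_jp_j}\Bigr)\leqslant0.99\,g+O(\delta_j).$$

As $j\to\infty$, we have $\delta_j\to0$ and $\gamma/\gamma_j\to1$. By (9), $\sigma(\gamma)\leqslant\lambda_1-(\lambda_1-\lambda_2)/200+o(1)$, uniformly on these subintervals. □

The exceptional rates are small in measure, but they can be typical in the sense of category.

**Proposition 4.3.** *Let $T$ be symmetric and $\bar C$ positive, with $\lambda_1>\lambda_2>0$. There is a bounded stationary ergodic signal with correlation matrix $\bar C$ such that $\sigma(\gamma)=(\lambda_1+\lambda_2)/2$ on a dense $G_\delta$ subset of $(0,\infty)$.*

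**Proof.** We use the same construction, with whole cells as windows. Let $\gamma_j$ run through the positive rationals, each infinitely often. We choose the periods recursively.

By Lemma 4.2 and the ergodic theorem, the exponent $\ell(\gamma_j)$ of $\zeta^{(j)}$ is at most

$$p_j^{-1}\Bigl(\mathbb E\bigl|\log\|G_1\|-\log\|G_2\|\bigr|+Kb_0+\log3\Bigr).$$

Here $G_1$ and $G_2$ are propagators of $\zeta^{(j-1)}$ over intervals of equal length. By the convergence in mean in the subadditive ergodic theorem, this bound is less than $1/j$ for large $p_j$.

Next, $\ell(\gamma)=\inf_tt^{-1}\mathbb E\log\|G_{[0,t]}(\gamma)\|$. For fixed $t$ and $\gamma$, variation of constants shows that the expectation changes by at most a constant times the probability that $\zeta(0)$ is altered. Therefore $\ell(\gamma_j)<1/j$ persists for the limit signal if the later periods grow fast enough.

It follows that $\ell$ vanishes at every positive rational. Since $\ell$ is nonnegative and upper semicontinuous, its zero set is a $G_\delta$. We conclude by (9). □

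## 5. Conclusions

We have determined how far the stability theorem of [6] describes the continuous-time rule before averaging. Suppose that $T$ is symmetric, that the signal is stationary and ergodic with finite second moments, and that the largest eigenvalue of $T\bar C$ is positive and simple. Then, for all small learning rates outside a thin set, the neuron forgets almost every initial weight, up to sign. Its weights approach a stationary process that concentrates at the principal equilibria as the rate tends to zero outside that set.

The sign of $\lambda_2$ decides whether the exception is needed. If $\lambda_2\leqslant0$, every sufficiently small rate works for a given input. If $\lambda_2>0$, some bounded signals make learning fail at arbitrarily small rates, and thinness is the exact restriction on the measure of these rates.

For nonsingular $\bar C$, Sylvester's law of inertia shows that the second case occurs precisely when $T$ has at least two positive eigenvalues. This includes Oja's rule, $T=I$, and the tridiagonal matrices of [6] for all $n\geqslant4$ and $0\leqslant E\leqslant1$.

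The proofs use the linear equation behind formula (4). They do not cover the explicit Euler form of the rule, for which we leave the corresponding question open.
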